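\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{Memoryless Feedback Approaches the Centralized $H_\infty$ Value in a Class of Hierarchical Nonlinear Differential Games with Unmatched Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the leader's value in a class of input-affine nonlinear games with one leader, $N$ followers and a worst-case disturbance for each player. Controls are unconstrained and have quadratic costs, and the leader commits to a function of the current time and state. It is assumed that the followers' input directions are independent of each other and of the disturbance, and that the centralized $H_\infty$ law gives every player a smooth stabilizing value function. Suppose also that the followers' weights on the leader's control are linearly independent, as is always the case for one follower. Then for every $\varepsilon>0$ a single feedback of the leader admits an exact feedback Nash equilibrium of the followers at which the leader's cost is within $\varepsilon$ of the centralized value, from every initial time and state. Under a weaker generic condition, which allows a scalar leader and any $N$, the same holds with approximate equilibria of any accuracy. The centralized value is attained everywhere only if the centralized law is already an equilibrium. In contrast, in generic linear-quadratic games with independent inputs, fewer inputs than states and a disturbance matched with one follower, all equilibria with continuously differentiable values leave a fixed gap.
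\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} controlled systems are operated by several decision makers who have different objectives and face unknown disturbances. If one authority chooses all inputs, robust optimal control reduces to one Hamilton--Jacobi (HJ) equation of Isaacs type, whose solution is the centralized $H_\infty$ value \cite{BB}. If each agent guards its own cost against its own worst case \cite{BES}, a coupled system of HJ equations appears. Such systems are in general ill posed, even without disturbance \cite{Bressan}.

Hierarchical games lie between these two situations. A leader announces a strategy, the followers answer with a Nash equilibrium, and every player is in a zero-sum game with the disturbance. This Stackelberg--Nash--saddle model was studied in \cite{KI} for discrete-time linear-quadratic (LQ) systems. In \cite{source} it was extended to continuous-time nonlinear systems and treated by adaptive dynamic programming. There the value functions are assumed to exist, and a time-invariant policy of the leader is computed from a pointwise stationarity condition. This leaves open how small a worst-case cost the leader can obtain by committing to a state feedback, and whether an optimal feedback exists.

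These questions are difficult even with one follower and no disturbance, because the principle of optimality fails under commitment \cite{SC}. For a fixed initial state, the gradient of the leader's feedback acts as an additional control \cite{PC}. This idea leads to the optimality conditions of \cite{JTA,BCS}, and to strategies which depend on the initial state. To remove this dependence, linear feedbacks were optimized for a random initial state in \cite{Medanic}. The closest formulation to the present one is that of Bressan and Wei \cite{BW}. They proved existence within finite-dimensional families of feedbacks, and gave an example with arbitrary feedbacks in which only a minimizing sequence exists. Recent work on stochastic games allows path-dependent strategies \cite{HHHP}, or replaces optimality of the leader by a time-consistent equilibrium among linear feedbacks \cite{LMW}.

It is also known that a leader with more information can sometimes obtain the centralized, or team, value. In \cite{BS,BO} this is done for LQ games with strategies that recall past or initial states. In the incentive schemes with an $H_\infty$ constraint of \cite{XS}, the leader observes the followers' controls.

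In this paper the leader knows only the current time and state. No earlier theorem is known to the author which gives the centralized value under this information from all initial states at once, apart from special choices of the costs. The contributions are the following.
\begin{itemize}
\item Every smooth centralized law with smooth stabilizing worst-case costs can be implemented to any accuracy, provided that the followers' input directions are independent of each other and of the disturbance (Theorem~\ref{th:impl}). The followers' equilibrium is exact if their weights on the leader's control are linearly independent. It is approximate, to any accuracy, under a generic condition that allows a scalar leader.
\item When the optimal centralized law is such a law, the leader's value is therefore given by one Isaacs equation, in which the followers' costs do not appear. In the exact case an optimal feedback exists if and only if the centralized law is itself an equilibrium (Theorem~\ref{th:value}).
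\item The condition on the disturbance cannot be dropped. For generic LQ games with independent inputs, fewer inputs than states and a disturbance matched with one follower, equilibria with $C^1$ values stay away from the centralized value (Theorem~\ref{th:gap}).
\end{itemize}
The method is a form of convex integration, whose general scheme is due to Nash \cite{Nash} and Gromov \cite{Gromov}. The rank condition plays a role similar to identifiability in repeated games \cite{FLM}.

Section~II gives the model and Section~III the solution concepts. Section~IV treats the two levels of the game and then states the theorems. An example is solved explicitly in Section~V, and Section~VI concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}

The model is that of \cite{source}, with the leader numbered $0$. The state $x\in\R^n$ obeys
\begin{equation}\label{dyn}
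\dot x=F(x,u,\nu)+h(x)\omega,\qquad F(x,u,\nu)=f(x)+\sum_{j=1}^N g_j(x)u_j+p(x)\nu .
\end{equation}
Here $\nu\in\R^\alpha$ is the leader's control, $u_j\in\R^{m_j}$ is the control of follower $j$, and $\omega$ is the disturbance. Write $u=(u_1,\dots,u_N)\in\R^m$ and $G=[g_1\ \cdots\ g_N]$. The running costs are
\begin{equation}
\ell_i=Q_i(x)+\sum_{j=1}^N u_j^TR_{ij}u_j+\nu^TS_i\nu,\qquad 0\le i\le N .
\end{equation}
All data are smooth ($C^\infty$), $f(0)=0$, $Q_i(0)=0$ and $Q_i(x)\ge\vartheta|x|^2$ with $\vartheta>0$. The weights are symmetric, with $S_i>0$, $R_{jj}>0$, $R_{0j}>0$ and $R_{ij}\ge0$.

Let $D=[0,\infty)\times\R^n$, with points $z=(t,x)$. A \emph{feedback} is a continuous function on $D$ which is Lipschitz in $x$ on compact sets. For feedbacks $u,\nu$ and an attenuation level $\gamma>0$, the worst-case cost of player $i$ is
\begin{equation}\label{cost}
J_i(t,x;u,\nu)=\sup_{T,\omega}\int_t^T\big(\ell_i-\gamma^2|\omega|^2\big)\,d\tau .
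\end{equation}
The supremum is over all $T\ge t$ and $\omega\in L^2$ for which the trajectory from $(t,x)$ exists on $[t,T]$. Thus $J_i$ is nonnegative and lower semicontinuous. Concatenating disturbances shows that along every trajectory
\begin{equation}\label{dp}
J_i(t,x)\ge\int_t^T\big(\ell_i-\gamma^2|\omega|^2\big)\,d\tau+J_i(T,x(T)).
\end{equation}
The Hamiltonian of player $i$, maximized over $\omega$, is
\begin{equation}\label{ham}
H_i(x,P_i,u,\nu)=\ell_i+P_i\cdot F+\frac{1}{4\gamma^2}|h^TP_i|^2 .
\end{equation}
For $V\in C^1(D)$, with $\nabla$ the gradient in $x$, completing the square gives
\begin{equation}\label{square}
\frac{dV}{dt}+\ell_i-\gamma^2|\omega|^2=\partial_tV+H_i(x,\nabla V,u,\nu)-\gamma^2\Big|\omega-\frac{h^T\nabla V}{2\gamma^2}\Big|^2 .
\end{equation}
In particular, if $V\ge0$ and $\partial_tV+H_i\le\delta e^{-t}$ with $\delta\ge0$, then $J_i\le V+\delta$.

\begin{assumption}\label{as:rank}
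At every $x$ the matrix $G(x)$ has full column rank, and $\operatorname{range}G(x)\cap\operatorname{range}h(x)=\{0\}$.
\end{assumption}

Equivalently, for every $x$ and $d\in\R^m$ there is $\xi$ with $G(x)^T\xi=d$ and $h(x)^T\xi=0$. Nothing is required of $p$, which may vanish.

\begin{assumption}\label{as:cost}
The $N$ quadratic forms $\sum_j u_j^TR_{ij}u_j+\nu^TS_i\nu$, $1\le i\le N$, are linearly independent.
\end{assumption}

This holds whenever no follower is charged for another follower's control. Hence it holds for generic weights, for all $N$ and all $\alpha\ge1$. A stronger condition is that $S_1,\dots,S_N$ be linearly independent. The latter is automatic for $N=1$ and generic for $\alpha(\alpha+1)/2\ge N$.

\section{Preliminary Definitions}

\begin{definition}[Nash response]
A profile of feedbacks $u$ is a Nash response to a feedback $\nu$ if, for every follower $i$, every $z\in D$ and every feedback $\tilde u_i$, the cost $J_i(z;u,\nu)$ is finite and at most $J_i(z;\tilde u_i,u_{-i},\nu)$.
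\end{definition}

\begin{definition}[$\delta$-response]\label{def:delta}
Let $\delta\ge0$. A profile of feedbacks $u$ is a $\delta$-response to $\nu$ if there are $V_1,\dots,V_N\in C^1(D)$ such that, for every follower $i$,
\begin{enumerate}
\item[(i)] $u_i=-\frac12R_{ii}^{-1}g_i^T\nabla V_i$ and $|\partial_tV_i+H_i(x,\nabla V_i,u,\nu)|\le\delta e^{-t}$ on $D$;
\item[(ii)] $V_i(t,x)\to0$ as $t\to\infty$ and $x\to0$;
\item[(iii)] $J_i(\cdot;u,\nu)-\delta\le V_i\le J_i(\cdot;\tilde u_i,u_{-i},\nu)+\delta$ on $D$, for every feedback $\tilde u_i$.
\end{enumerate}
\end{definition}

At a $\delta$-response no follower can gain more than $2\delta$ from any initial condition. A $0$-response is a Nash response whose costs are classical solutions of the followers' coupled HJ equations.

\begin{definition}[Stackelberg--Nash--saddle equilibrium]\label{def:sns}
The leader's value at $z$ is the infimum of $J_0(z;u,\nu)$ over all feedbacks $\nu$ and all Nash responses $u$ to $\nu$. A Stackelberg--Nash--saddle equilibrium is one such pair which attains the infimum at every $z\in D$.
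\end{definition}

Thus the leader selects among the followers' equilibria. See \cite{LZZ} for the opposite convention and Remark~\ref{rem:one} for $N=1$.

\begin{definition}[Admissible law]\label{def:adm}
A pair of smooth functions $\bar u(x),\bar\nu(x)$ is admissible if for $0\le i\le N$ there is a smooth $\bar V_i(x)\ge0$ such that $\bar V_i(0)=0$, $H_i(x,\nabla\bar V_i,\bar u,\bar\nu)=0$, and the origin is globally asymptotically stable for the vector field
\[
\bar F_i=F(x,\bar u,\bar\nu)+\frac{1}{2\gamma^2}hh^T\nabla\bar V_i .
\]
\end{definition}

These $N+1$ equations are uncoupled. By \eqref{square}, $\bar V_i$ is the worst-case cost of player $i$ when the law is imposed on everyone.

The \emph{centralized value} $W(x)$ is the infimum of $J_0(t,x;u,\nu)$ over all pairs of feedbacks. It does not depend on $t$.

\begin{assumption}\label{as:central}
The function $W$ is smooth, and the centralized law
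\begin{equation}\label{team}
u_j^\star=-\tfrac12R_{0j}^{-1}g_j^T\nabla W,\qquad \nu^\star=-\tfrac12S_0^{-1}p^T\nabla W
\end{equation}
is admissible with $\bar V_0=W$.
\end{assumption}

Then $W$ solves the Isaacs equation
\begin{equation}\label{isaacs}
Q_0+\nabla W\cdot f-\frac14\nabla W^T\Big(\sum_j g_jR_{0j}^{-1}g_j^T+pS_0^{-1}p^T-\gamma^{-2}hh^T\Big)\nabla W=0 .
\end{equation}
For a stabilizable LQ system, Assumption~\ref{as:central} holds for all sufficiently large $\gamma$ \cite{BB}.

\section{Main Results}

Fix an admissible law $(\bar u,\bar\nu)$ and $\varepsilon>0$, and let Assumptions~\ref{as:rank} and~\ref{as:cost} hold in Subsections A and B. The plan is to change the functions $\bar V_i$ very little while changing their gradients substantially. First the followers' inputs are handed over to their owners one at a time, which leaves a slack in the HJ equations. Then the leader fills the slack by adding a dither to its control.

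A function on $D$ is said to be \emph{small} if its norm can be made less than any prescribed positive continuous function. A locally finite sum of compactly supported terms is small if each term can be made uniformly small: it suffices to allow the $b$th term the fraction $2^{-b}$ of the tolerance.

\subsection{Level 2: Followers-Disturbance Game}

After a linear change of each $u_j$, assume $R_{jj}=I$. Let $u^1,\dots,u^m$ be the scalar components of $u$, let $g^l$ be the $l$th column of $G$, and let $j(l)$ be the follower who owns $u^l$.

Some auxiliary functions are carried along with the costs. By the converse Lyapunov theorem \cite{LSW}, for each follower $i$ there is a smooth, positive definite, radially unbounded $\bar V_{i'}$ with
\[
\ell_{i'}(x):=-\nabla\bar V_{i'}\cdot\bar F_i>0\qquad(x\ne0).
\]
After composing it with a rapidly increasing function, one has also
\begin{equation}\label{proper}
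\bar V_{i'}(x)-\bar V_i(x)\to\infty\qquad\text{as }|x|\to\infty .
\end{equation}
These functions will control deviations that drive the state away. To measure the tracking error, put $\ell_*=|u-\bar u|^2+|\nu-\bar\nu|^2$ and $\bar V_*=0$.

The full index set is $\cA=\{0,1,\dots,N,*,1',\dots,N'\}$. The entries $1,\dots,N$ of a vector in $\R^\cA$ are its \emph{follower entries}. The new indices have the weights $R_{*j}=I$, $S_*=I$, $R_{i'j}=0$, $S_{i'}=0$.

For $0\le k\le m$ and $P=(P_a)_{a\in\cA}$, $P_a\in\R^n$, set
\begin{equation}\label{levelk}
u^l=-\tfrac12\,g^l\cdot P_{j(l)}\quad(l\le k),\qquad u^l=\bar u^l(x)\quad(l>k).
\end{equation}
With this $u$, define $\cH^k(x,P,\nu)\in\R^\cA$ by $\cH^k_i=H_i(x,P_i,u,\nu)$ for $0\le i\le N$, and
\begin{align}
\cH^k_*&=\ell_*+P_*\cdot F+\frac1{4\varepsilon}|h^TP_*|^2,\nonumber\\
\cH^k_{i'}&=\ell_{i'}+P_{i'}\cdot\Big(F+\frac{hh^TP_i}{2\gamma^2}\Big)+\frac14\sum_{l\le k,\ j(l)=i}(g^l\cdot P_{i'})^2 .\label{primed}
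\end{align}
Then $\cH^0(x,\nabla\bar V,\bar\nu)=0$, while $\cH^m$ describes the actual game. Its residual is
\[
\cR(V,\nu)=\partial_tV+\cH^m(x,\nabla V,\nu).
\]

Next the slacks that the leader can fill are described. A dither with covariance $\Sigma$ adds the vector $\cS(\Sigma)=(\operatorname{tr}S_a\Sigma)_{a\in\cA}$ to the running costs. Put $\bs=\cS(I)$.

If $S_1,\dots,S_N$ are dependent, further vectors are needed. Take a follower $j$ and $d\in\R^{m_j}$. At any $x$ there is $\xi$ with
\begin{equation}\label{xi}
h^T\xi=0,\qquad g_j^T\xi=d,\qquad g_i^T\xi=0\quad(i\ne j).
\end{equation}
The map $\cH^m$ is a polynomial of degree two in $P$. Its quadratic part at $P=w\otimes\xi=(w_a\xi)_a$ is
\[
\cQ_a(w)=\tfrac14w_j^2\,d^TR_{aj}d-\tfrac12w_aw_j|d|^2+\tfrac14\mathbf 1_{a=j'}\,w_a^2|d|^2,
\]
which does not depend on $x$. For $\beta_0>0$ near zero, the equation $w+\cQ(w)=-\beta_0\bs$ has a unique solution $w=-\kappa$ near zero, and
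\[
\kappa=\beta_0\bs+\beta_0^2\cQ(\bs)+O(\beta_0^3).
\]
The primed entries of $\kappa$ vanish, since vectors with this property include $\bs$ and are preserved by $\cQ$.

Consider only follower entries, modulo those of the range of $\cS$. Then $\beta_0^{-2}\kappa$ tends to $\frac14\bs_j^2(d^TR_{ij}d)_{i=1}^N$ as $\beta_0\to0$. By Assumption~\ref{as:cost} these limits span the quotient. Hence one can fix $\beta_0$ and finitely many vectors $\kappa^r$ of this kind such that the linear map
\begin{equation}\label{linmap}
(\Sigma,\sigma,\psi)\mapsto\cS(\Sigma)+\sigma+\sum_r\psi_r\kappa^r
\end{equation}
is onto $\R^\cA$. Here $\Sigma$ is symmetric and $\sigma$ has zero follower entries. It is also required that $\|D\cQ(w)\|\le1/4$ for $|w|\le4\beta_0|\bs|$, for each $\cQ$ used. \emph{If $S_1,\dots,S_N$ are independent, no $\kappa^r$ is used.}

Let $\cK$ be the image under \eqref{linmap} of the set where $\Sigma>0$, all $\psi_r>0$, and all non-follower entries of $\sigma$ are positive. It is an open convex cone. It contains a vector with positive entries, and it is preserved when a primed entry is replaced by any positive number. A smooth $V:D\to\R^\cA$ is called \emph{$k$-strict} if
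\[
-\partial_tV-\cH^k(x,\nabla V,\bar\nu)\in\cK\qquad\text{on }D .
\]

The first lemma reduces such conditions to problems with frozen coefficients.

\begin{lemma}\label{lem:glue}
Let $\cF(z,P)\in\R^\cA$ be continuous. Suppose that for every $z_0\in D$ there is a smooth $\Phi:\R^{1+n}\to\R^\cA$, bounded together with its first derivatives, such that $-\partial_t\Phi-\cF(z_0,\nabla\Phi)$ takes values in a compact subset of $\cK$. Then there is a small smooth $E$ with $-\partial_tE-\cF(z,\nabla E)\in\cK$ at every $z\in D$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:glue}.
\end{IEEEproof}

\begin{lemma}\label{lem:release}
If $1\le k\le m$ and $V$ is $(k-1)$-strict, then $V+E$ is $k$-strict for some small smooth $E$.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:glue} is applied to $\cF(z,P)=\partial_tV+\cH^k(x,\nabla V+P,\bar\nu)$. Freeze all quantities at $z_0$, with $u$ and $F$ taken at level $k-1$, and let $j=j(k)$. By Assumption~\ref{as:rank} there is $\xi$ with $h^T\xi=0$, $g^k\cdot\xi=1$ and $g^l\cdot\xi=0$ for $l\ne k$. Put
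\[
c_a=\frac{\partial\ell_a}{\partial u^k}+g^k\cdot\nabla V_a,\qquad \rho_a=\frac12\frac{\partial^2\ell_a}{\partial(u^k)^2}.
\]
In particular $c_j=2\bar u^k+g^k\cdot\nabla V_j$ and $\rho_j=1$. Take $\Phi=\varphi(\xi\cdot x-(\xi\cdot F)t)$, where $\varphi$ is $1$-periodic and
\begin{equation}\label{profile}
\varphi'(y)=-c-v(y)\mu(y),\qquad v(y)\in\R,\quad \mu(y)\in\R^\cA,\quad \mu_j=2 .
\end{equation}
Adding $\nabla\Phi=\varphi'\otimes\xi$ to $\nabla V$ changes neither the terms containing $h$ nor the inputs $u^l$, $l\ne k$. By \eqref{levelk}, input $k$ becomes $\bar u^k+v$. The term $\partial_t\Phi$ cancels $\nabla\Phi\cdot F$. Therefore
\begin{align*}
\partial_t\Phi_a+\cH^k_a(\nabla V+\nabla\Phi)-\cH^{k-1}_a(\nabla V)
&=(c_a+\varphi_a')v+\rho_av^2+\tfrac14\mathbf 1_{a=j'}(c_a+\varphi_a')^2\\
&=-v^2\,\Upsilon_a(\mu),
\end{align*}
where $\Upsilon_a(\mu)=\mu_a-\rho_a-\frac14\mathbf 1_{a=j'}\mu_a^2$. Since $V$ is $(k-1)$-strict and $\cK$ is a convex cone, it remains to arrange that $\Upsilon(\mu(y))\in\cK$ and that \eqref{profile} has mean zero.

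Choose $\kappa\in\cK$ with $\kappa_j=\kappa_{j'}=1$. Let $\mu^-_{j'}=2$, and $\mu^-_a=\kappa_a+\rho_a$ for $a\ne j'$. Then $\mu_j^-=2$ and $\Upsilon(\mu^-)=\kappa$. Set
\[
\mu^+=\mu^-+\frac1L\Big(\frac{c_j}{2}\mu^--c\Big).
\]
Then $\mu^+_j=2$, and $\Upsilon(\mu^+)\in\cK$ for large $L$ because $\cK$ is open. Let $v$ be smooth and $1$-periodic, vanish near $0$ and $1/2$, and satisfy
\[
\int_0^{1/2}v\,dy=L,\qquad \int_{1/2}^1v\,dy=-L-\frac{c_j}{2}.
\]
Let $\mu=\mu^+$ on the first half of the period and $\mu=\mu^-$ on the second. Then $v\mu$ is smooth and has mean $L\mu^+-(L+c_j/2)\mu^-=-c$, as required.
\end{IEEEproof}

The function $\Phi$ divides the state space into thin layers which move with the desired dynamics. The disturbance is tangent to the layers, and a departure $v$ of the follower moves the state across them. Since $v$ changes sign in every period, the state soon approaches a layer on which $v=0$.

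\subsection{Level 1: Leader-Disturbance Game}

The leader now fills the slack. Its own worst-case cost is the entry $0$ of the same system, so the price of this operation is already included. Fix a locally finite family of smooth compactly supported functions $\phi_b$ on $D$ with $\sum_b\phi_b^2=1$. Let $\mathbf e_1,\dots,\mathbf e_\alpha$ be the standard basis of $\R^\alpha$.

\begin{lemma}\label{lem:dither}
Let $V$, $\nu$ and $\Sigma>0$ be smooth on $D$. There are a smooth $\hat V$ and frequencies $\lambda_{bl}$ such that, with
\begin{equation}\label{dither}
\hat\nu=\nu+\sqrt2\sum_{b,l}\phi_b\,\Sigma^{1/2}\mathbf e_l\cos(\lambda_{bl}t),
\end{equation}
the functions $\hat V-V$ and $\cR(\hat V,\hat\nu)-\cR(V,\nu)-\cS(\Sigma)$ are small, together with their $x$-derivatives up to order two.
\end{lemma}
\begin{IEEEproof}
Add the terms of \eqref{dither} one at a time. For $w=\phi_b\Sigma^{1/2}\mathbf e_l$, replace the current $\nu$ by $\nu+\sqrt2\,w\cos\lambda t$. This adds
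\[
\sqrt2\,(\partial_\nu\cH^m)w\cos\lambda t+(1+\cos2\lambda t)\,\cS(ww^T)
\]
to $\cH^m$. Replace the current $V$ by
\[
V-\frac{\sqrt2}{\lambda}(\partial_\nu\cH^m)w\sin\lambda t-\frac1{2\lambda}\cS(ww^T)\sin2\lambda t .
\]
Then the residual increases by $\cS(ww^T)$ plus an error. This error and the change of $V$ have compact support. They are $O(1/\lambda)$ with all their $x$-derivatives, because the phase does not depend on $x$. Finally, the matrices $ww^T$ sum to $\Sigma$.
\end{IEEEproof}

A leader with few inputs produces the vectors $\kappa^r$ indirectly, by a fast traveling pulse of dither which provokes a burst of effort from one follower.

\begin{lemma}\label{lem:pulse}
Let $V$ and $\psi\ge0$ be smooth on $D$, and let $\kappa$ be one of the $\kappa^r$. There are smooth $\hat V$ and $\beta\ge0$ such that $\hat V-V$ and $\cR(\hat V,\bar\nu)+\beta\bs-\cR(V,\bar\nu)-\psi\kappa$ are small.
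\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pulse}.
\end{IEEEproof}

\subsection{The Main Hierarchical Game}

\begin{theorem}\label{th:impl}
Let Assumptions~\ref{as:rank} and~\ref{as:cost} hold, and let $(\bar u,\bar\nu)$ be admissible. For all $\varepsilon>0$ and $\delta>0$ there are a feedback $\nu$ and a $\delta$-response $u$ to it such that, on all of $D$,
\begin{equation}\label{close}
J_0\le\bar V_0+\varepsilon,\qquad |J_i-\bar V_i|\le\varepsilon\quad(1\le i\le N).
\end{equation}
Moreover, along every trajectory and for every disturbance,
\begin{equation}\label{track}
\int_t^T\big(|u-\bar u(x)|^2+|\nu-\bar\nu(x)|^2\big)\,d\tau\le\varepsilon+\varepsilon\int_t^T|\omega|^2d\tau .
\end{equation}
If $S_1,\dots,S_N$ are linearly independent, the same holds with $\delta=0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:impl}.
\end{IEEEproof}

\begin{theorem}\label{th:value}
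Let Assumptions~\ref{as:rank}--\ref{as:central} hold. For all $\varepsilon,\delta>0$ there are a feedback $\nu$ and a $\delta$-response $u$ with
\begin{equation}\label{value}
W(x)\le J_0(t,x;u,\nu)\le W(x)+\varepsilon\qquad\text{for all }(t,x)\in D .
\end{equation}
If in addition $S_1,\dots,S_N$ are linearly independent, then:
\begin{enumerate}
\item[(a)] Inequality \eqref{value} holds with a $0$-response. Hence the leader's value is $W$.
\item[(b)] A Stackelberg--Nash--saddle equilibrium exists if and only if $u^\star$ is a Nash response to $\nu^\star$, and then it equals $(u^\star,\nu^\star)$. This requires
\begin{equation}\label{aligned}
R_{ii}^{-1}g_i^T\nabla\bar V_i=R_{0i}^{-1}g_i^T\nabla W\qquad\text{on }\R^n,\quad 1\le i\le N .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:impl} applied to \eqref{team}, together with the definition of $W$, gives \eqref{value} and (a).

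For (b), let $v=(u-u^\star,\nu-\nu^\star)$, let $\|v\|$ be its norm with the weights $R_{01},\dots,R_{0N},S_0$, and let $\omega^\star=h^T\nabla W/(2\gamma^2)$. By \eqref{isaacs}, $H_0(x,\nabla W,u,\nu)=\|v\|^2$. Hence \eqref{dp} and \eqref{square} show that $Z=J_0-W\ge0$ satisfies
\begin{equation}\label{excess}
Z(t,x)\ge\int_t^T\big(\|v\|^2-\gamma^2|\omega-\omega^\star|^2\big)\,d\tau+Z(T,x(T)).
\end{equation}
At an equilibrium $Z\equiv0$ by (a), and the choice $\omega=\omega^\star$ gives $v\equiv0$. Conversely, $(u^\star,\nu^\star)$ has cost $W$.

Suppose that \eqref{aligned} fails for some $i$. By continuity it fails at some $x_0\ne0$. Let follower $i$ use $-\frac12R_{ii}^{-1}g_i^T\nabla\bar V_i$ while the other players keep \eqref{team}. Then its Hamiltonian at $\nabla\bar V_i$ is nonpositive everywhere and negative near $x_0$, where also $\bar V_i>0$. Subtract from $\bar V_i$ a sufficiently small multiple of a bump function at $x_0$. The result is nonnegative and still has a nonpositive Hamiltonian. By \eqref{square} the deviation costs less than $\bar V_i(x_0)$, so $u^\star$ is not a Nash response.
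\end{IEEEproof}

\begin{remark}
The pair in \eqref{value} is $\varepsilon$-optimal in every subgame, so the leader never gains more than $\varepsilon$ by revising its announcement. Exact optimality is exceptional. In an LQ game, adding $s|x|^2$ to $Q_i$, $i\ge1$, increases $\bar V_i(x)$ strictly for $x\ne0$ and does not change $W$. Thus \eqref{aligned} holds for at most one $s$.
\end{remark}

\begin{remark}\label{rem:one}
For $N=1$ the $0$-response of Theorem~\ref{th:impl} is the only Nash response to $\nu$. Indeed, another response $\tilde u$ has the same cost $V_1$. Then \eqref{dp} and \eqref{square} give $\partial_tV_1+H_1(x,\nabla V_1,\tilde u,\nu)\le0$, and strict convexity gives $\tilde u=u$.
\end{remark}

\begin{remark}
If $f$ is globally Lipschitz and $G,p,h$ are bounded, the closed loop is stable in the following sense. For $\omega\in L^2$, finiteness of $J_0$ gives $x,u,\nu\in L^2$. Hence $\dot x\in L^2$, the solution is global, and $x(t)\to0$.
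\end{remark}

The last theorem concerns a disturbance which can imitate a follower. It applies however large the finite level $\gamma$ is.

\begin{theorem}\label{th:gap}
Let $f=Ax$, $Q_i(x)=x^TQ_ix$, and let $G,p,h$ be constant. Suppose that $h=g_1$, that $R_{11}\ne R_{01}$, and that $B=[G\ p]$ has rank $m+\alpha<n$. Suppose that $W=x^T\Pi x$, where $\Pi>0$ is the stabilizing solution of \eqref{isaacs}. Then for every $Q_1>0$ outside a proper algebraic set there is $c>0$ such that
\[
\sup_{t\le2,\ |x|\le2}\big(J_0(t,x;u,\nu)-W(x)\big)\ge c
\]
for every feedback $\nu$ and every $\delta$-response $u$ with $0\le\delta\le c$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\section{Example}

The mechanism can be seen in closed form in a scalar game without disturbance, in which the leader has no actuator:
\[
\dot x=u,\qquad \ell_0=x^2+u^2+\nu^2,\qquad \ell_1=qx^2+u^2+\nu^2,\qquad q>1 .
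\]
Here $W=x^2$, $u^\star=-x$ and $\nu^\star=0$. Left alone, the follower uses the faster law $u=-\sqrt q\,x$.

If $\nu$ is time invariant, so is the follower's value, and the HJ equation of a $0$-response gives $u^2=qx^2+\nu^2$. The state comes arbitrarily close to $0$ because $J_1$ is finite. Hence
\[
J_0\ge\int u^2d\tau\ge\sqrt q\int|x|\,|\dot x|\,d\tau\ge\tfrac12\sqrt q\,W .
\]
Time-invariant feedback can therefore lose an arbitrarily large factor.

Now let $0<\eta\le1/(6q)$. For $x\ne0$ put
\[
y=\frac{t+\ln|x|}{\eta},\qquad \varphi(y)=q(2+\sin y),\qquad s(y)=\tfrac12\big(q-1+\varphi'+2\eta\varphi\big),
\]
and define, with the value $0$ at $x=0$,
\[
\nu=x\sqrt{s^2+2\eta\varphi},\qquad V_1=x^2\Big(\frac{q+1}{2}+\eta\varphi\Big),\qquad u=-\tfrac12\partial_xV_1=-(1+s)x .
\]
Both feedbacks are periodic in $t$ and Lipschitz in $x$. Substitution gives $\partial_tV_1+qx^2+\nu^2-\frac14(\partial_xV_1)^2=0$. Every deviation of finite cost has $\liminf|x(\tau)|=0$, so $u$ is a $0$-response by \eqref{square}.

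Along the closed loop $\eta\dot y=-s(y)$, and $s(0)>0>s(\pi)$. Thus $y$ moves monotonically by less than $2\pi$. It follows that $\int|s|\,d\tau\le2\pi\eta$ and $|x(\tau)|\le|x(t)|e^{t-\tau+2\pi\eta}$. Since $|s|\le q$ and $\varphi\le3q$,
\[
J_0-W=\int x^2\big(2s^2+2\eta\varphi\big)\,d\tau\le(4\pi+3)\,q\,\eta\,e^{4\pi\eta}\,W .
\]
The leader can only add cost in this game. It nevertheless slows the follower down to the centralized rate, at a loss which vanishes with $\eta$.

\section{Conclusion}

Under Assumptions~\ref{as:rank} and~\ref{as:central}, and with linearly independent weights $S_1,\dots,S_N$, a leader who commits to a memoryless time-varying feedback has the centralized $H_\infty$ value. Under the weaker Assumption~\ref{as:cost} on the weights, the same value is approached with approximate responses. In these cases a numerical or learning method for the leader's value has only the single equation \eqref{isaacs} to solve. Theorem~\ref{th:gap} shows that a matched disturbance can change the answer.

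The construction uses an exact model and gives no uniform bound on amplitudes or gains. Constrained controls, shared actuators, exact responses under Assumption~\ref{as:cost} alone, pessimistic equilibrium selection for $N\ge2$, and the value in the matched case are left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

The local solutions are joined across thin layers which sweep rapidly through $D$. The error in a layer then has a small time average and can be removed by a corrector.

For a space-time derivative $X=(X_t,X_x)$ write $\mathcal G(z,X)=-X_t-\cF(z,X_x)$, and let $\partial$ denote the derivative in $z$. By continuity and compactness there is a countable locally finite cover of $D$ by bounded relatively open sets $O_b$, with functions $\Phi_b$ as in the hypothesis and numbers $r_b\in(0,1]$, such that
\begin{equation}\label{local}
\mathcal G(z,\partial\Phi_b(z')+X)\in\cK\qquad\text{for }z\in O_b,\ z'\in\R^{1+n},\ |X|\le r_b .
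\end{equation}
Choose smooth $\chi_b:D\to[0,1]$ with compact support in $O_b$ such that the sets $\{\chi_b=1\}$ cover $D$.

Each $O_b$ meets finitely many $O_c$. Let $M_b$ be one plus the largest $\sup|\partial\Phi_c|$ among these. Fix $\kappa\in\cK$. Since $\cK$ is an open cone, there is $K_b>0$ with
\begin{equation}\label{rescue}
\mathcal G(z,X)+K_b\kappa\in\cK\qquad\text{for }z\in O_b,\ |X|\le M_b .
\end{equation}

Let $\Theta,\Gamma:\R\to[0,1]$ be smooth, with $\Theta=0$ on $(-\infty,-1]$, $\Theta=1$ on $[1,\infty)$, $\Gamma=1$ on $[-1,1]$ and $\Gamma=0$ outside $[-2,2]$. For $0<\eta_b\le1/16$ and $\tau_b>0$ put
\[
\zeta_b(z,y)=\frac{\chi_b(z)-\frac12-\frac14\sin y}{\eta_b},\qquad
\theta_b(z)=\Theta\big(\zeta_b(z,t/\tau_b)\big),\qquad
\pi_b=\theta_b\prod_{c<b}(1-\theta_c).
\]
Then $\theta_b=1$ where $\chi_b=1$, and $\theta_b=\Gamma(\zeta_b)=0$ where $\chi_b=0$. So $(\pi_b)$ is a partition of unity subordinate to $(O_b)$.

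Let $\bar\Gamma_b(z)$ be the mean of $\Gamma(\zeta_b(z,y))$ over $y$. It tends to zero uniformly as $\eta_b\to0$. Let
\[
B_b(z,y)=\int_0^y\big(\Gamma(\zeta_b(z,y'))-\bar\Gamma_b(z)\big)\,dy',
\]
which is periodic in $y$, and define
\[
E=\sum_b\lambda_b^{-1}\pi_b(z)\Phi_b(\lambda_bz)-\kappa\sum_bK_b\tau_bB_b(z,t/\tau_b).
\]
Differentiation gives
\begin{equation}\label{glued}
\mathcal G(z,\partial E)=\mathcal G\Big(z,\sum_b\pi_b\,(\partial\Phi_b)(\lambda_bz)+X\Big)+\kappa\sum_bK_b\Gamma\big(\zeta_b(z,t/\tau_b)\big),
\end{equation}
where
\[
X=\sum_b\Big[(K_b\bar\Gamma_b\kappa,0)-K_b\tau_b\,\kappa\otimes(\partial B_b)(z,t/\tau_b)+\lambda_b^{-1}\Phi_b(\lambda_bz)\otimes\partial\pi_b\Big].
\]
Choose first all $\eta_b$, then all $\tau_b$, and last all $\lambda_b$. This makes $E$ and $X$ small. In particular one can have $|X|\le r_b$ on each $O_b$.

Fix $z$. If every $\theta_b(z)$ is $0$ or $1$, then exactly one $\pi_b(z)$ equals $1$, and \eqref{glued} lies in $\cK$ by \eqref{local}. Otherwise $|\zeta_b(z,t/\tau_b)|<1$ for some $b$. Then $z\in O_b$, the corresponding $\Gamma$ equals $1$, and the argument of $\mathcal G$ on the right of \eqref{glued} has norm at most $M_b$. So \eqref{glued} lies in $\cK$ by \eqref{rescue}. \hfill$\blacksquare$

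\section{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}

Let $\cQ$ be the quadratic map that defines $\kappa$. Fix $z_0=(t_0,x_0)$ and $\theta>0$, and freeze a vector $\xi$ satisfying \eqref{xi} at $x_0$. For $L\ge1$ put
\begin{align*}
T_z(w)&=w+L^{-2}\big[\cH^m(x,\nabla V+Lw\otimes\xi,\bar\nu)-\cH^m(x,\nabla V,\bar\nu)\big]\\
&=w+\cQ^x(w)+L^{-1}M_zw .
\end{align*}
Here $M_z$ is a matrix, and $\cQ^x$ is a quadratic map which does not depend on $V$, with $\cQ^{x_0}=\cQ$. Choose a bounded neighborhood $O$ of $z_0$, independent of $V$, on which
\[
|\cQ^x(\kappa)-\cQ(\kappa)|\le\theta,\qquad \|D\cQ^x(w)\|\le\tfrac13\quad\text{for }|w|\le4\beta_0|\bs| .
\]
For large $L$ one has $\|DT_z-I\|\le1/2$ on this ball. So $T_z$ has a $2$-Lipschitz inverse on the ball of radius $2\beta_0|\bs|$, smooth in all variables.

Suppose first that $\psi$ has compact support in $O$. With $\Theta$ as in Appendix~\ref{app:glue}, $\eta>0$ and $L^2>\max\psi$, define for $0\le y\le1$
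\[
\zeta(z,y)=\beta_0\,\Theta\Big(\frac{L^2y}{\eta}-1\Big)\Theta\Big(\frac{\psi(z)-L^2y}{\eta}-1\Big),\qquad
w(z,y)=T_z^{-1}\big(L^{-2}\psi\kappa-\zeta\bs\big).
\]
Both extend to smooth $1$-periodic functions of $y$, and both vanish where $\psi=0$. The period consists of three parts.
\begin{itemize}
\item For $y\ge L^{-2}\psi$ one has $\zeta=0$ and $w=L^{-2}\psi\kappa+O(L^{-3})$.
\item On an interval of length $L^{-2}(\psi-4\eta)_+$ one has $\zeta=\beta_0$. There $|w+\kappa|\le2\theta+O(1/L)$, because $-\kappa+\cQ(\kappa)=-\beta_0\bs$.
\item The rest has length at most $4\eta L^{-2}$, and there $|w|\le4\beta_0|\bs|$.
\end{itemize}
Hence the mean $\bar w(z)$ over $y$ satisfies $L^2|\bar w|\le2\theta\psi+O(\eta)+O(1/L)$.

With $y=\lambda(Lt+\xi\cdot x)$, set
\[
\hat V=V+\frac L\lambda\int_0^y\big(w(z,y')-\bar w(z)\big)\,dy',\qquad \beta=L^2\zeta(z,y)\ge0 .
\]
For fixed $\eta$ and $L$ one has $\hat V-V=O(1/\lambda)$ and
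\[
\cR(\hat V,\bar\nu)-\cR(V,\bar\nu)=L^2T_z(w-\bar w)+O(1/\lambda).
\]
Now $L^2T_z(w)=\psi\kappa-\beta\bs$, and $T_z$ is $\frac32$-Lipschitz. So the error in the statement is at most $3\theta\psi$ plus a compactly supported term. That term is made uniformly small by choosing $\eta$, then $L$, then $\lambda$.

For general $\psi$ and a tolerance $\varrho(z)$, choose $\theta$ and $O$ at each point so that also $3\theta\psi\le\varrho/2$ on $O$. Split $\psi$ by a locally finite partition of unity with compact supports subordinate to these sets. Since the sets do not depend on $V$, the pieces can be treated one after another. The terms containing $\theta$ sum to at most $\varrho/2$, and the sum of the others is small. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:impl}}\label{app:impl}

One may assume $\delta\le\varepsilon/2$. The normalization $R_{jj}=I$ changes \eqref{track} only by a constant factor, which is harmless since $\varepsilon$ is arbitrary.

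\emph{Step 1: a strict solution.} Choose $\kappa\in\cK$ with all entries in $(0,\varepsilon/4]$. Then $\bar V+e^{-t}\kappa$ is $0$-strict, and $m$ applications of Lemma~\ref{lem:release} give an $m$-strict $V$. All changes of $V$, here and below, are taken so small that their total in entry $a$ is at most $\kappa_ae^{-t}$. Thus throughout
\begin{equation}\label{band}
0\le V_a-\bar V_a\le\tfrac12\varepsilon e^{-t},\qquad a\in\cA .
\end{equation}

The cone $\cK$ is the image of an open convex set under a surjective linear map. Local affine right inverses, joined by a partition of unity, give a smooth right inverse with values in that set. Hence
\begin{equation}\label{slack}
\cR(V,\bar\nu)=-\cS(\Sigma)-\sigma-\sum_r\psi_r\kappa^r
\end{equation}
with smooth $\Sigma>0$, $\psi_r>0$ and $\sigma$. The follower entries of $\sigma$ are zero and the others are positive. The next two steps produce $V$ and $\nu$ with
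\begin{equation}\label{goal}
|\cR_i(V,\nu)|\le\delta e^{-t}\quad(1\le i\le N),\qquad \cR_a(V,\nu)\le0\quad\text{for all other }a .
\end{equation}

\emph{Step 2: the case $\delta>0$.} Apply Lemma~\ref{lem:pulse} to each $\psi_r\kappa^r$ in turn. Up to a small error the residual becomes $-\cS(\Sigma+\beta I)-\sigma$, with $\beta\ge0$ smooth. Apply Lemma~\ref{lem:dither} to $\Sigma+\beta I$. The residual becomes $-\sigma$ up to a small error, which gives \eqref{goal}.

\emph{Step 3: the case $\delta=0$.} Now $S_1,\dots,S_N$ are independent and \eqref{slack} contains no $\kappa^r$. Smooth pairs $(V^q,\nu^q)$ are constructed with
\begin{equation}\label{induct}
\cR(V^q,\nu^q)=-\cS(4^{-q}\Sigma+\Delta_q)-\sigma_q,\qquad
\|\Delta_q\|+\|\nabla\Delta_q\|\le4^{-q-1}\min\{1,\lambda_{\min}(\Sigma)\},
\end{equation}
where $\sigma_q$ has zero follower entries. Start from $(V,\bar\nu)$, $\Delta_0=0$ and $\sigma_0=\sigma$.

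Given stage $q$, apply Lemma~\ref{lem:dither} with the matrix
\[
\Sigma_q=\tfrac34\,4^{-q}\Sigma+\Delta_q\ge\tfrac12\,4^{-q}\Sigma .
\]
The new residual is $-\cS(4^{-q-1}\Sigma)-\sigma_q$ plus an error which is small with its $x$-derivatives. Using a fixed linear right inverse of \eqref{linmap}, write this error as $-\cS(\Delta_{q+1})-(\sigma_{q+1}-\sigma_q)$. The tolerance is chosen so that:
\begin{itemize}
\item \eqref{induct} holds at stage $q+1$;
\item $|\sigma_{q+1}-\sigma_q|\le2^{-q-1}\sigma$ in each entry;
\item $V^{q+1}-V^q$ respects the allowance of Step 1, and is at most $2^{-q}$ together with two $x$-derivatives.
\end{itemize}

On compact sets the matrices $4^q\Sigma_q$ are uniformly positive definite, and are uniformly bounded together with their $x$-gradients. By \eqref{dither}, $\nu^{q+1}-\nu^q$ and its $x$-gradient are therefore $O(2^{-q})$ on compact sets, whatever the frequencies.

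So $\nu^q$ converges locally uniformly with one $x$-derivative, and $V^q$ with two. By \eqref{induct}, $\partial_tV^q$ converges locally uniformly too. The limit satisfies $V\in C^1(D)$ and $\cR(V,\nu)=-\lim\sigma_q\le0$, with zero follower entries. This is \eqref{goal} with $\delta=0$.

\emph{Step 4: verification.} Put $u_i=-\frac12g_i^T\nabla V_i$. In both cases $u$ and $\nu$ are feedbacks. Conditions (i) and (ii) of Definition~\ref{def:delta} follow from \eqref{goal} and \eqref{band}. Since $V_a\ge0$, identity \eqref{square} gives $J_0\le V_0$ and $J_i\le V_i+\delta$. The same identity for the index $*$, with $\varepsilon$ in place of $\gamma^2$, gives \eqref{track}.

It remains to bound the cost of a deviation $\tilde u_i=u_i+d$ from below. Let the disturbance use the feedback $\omega=h^T\nabla V_i/(2\gamma^2)$, and consider the maximal solution from $(t,x)$. By \eqref{square}, \eqref{primed} and \eqref{goal},
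\begin{align*}
\frac{dV_i}{dt}+\ell_i-\gamma^2|\omega|^2&=\cR_i+|d|^2,\\
\frac{dV_{i'}}{dt}&\le-\ell_{i'}-\tfrac14|g_i^T\nabla V_{i'}|^2+d^Tg_i^T\nabla V_{i'}\le-\ell_{i'}+|d|^2 .
\end{align*}
Hence $I(T)=\int_t^T(\ell_i-\gamma^2|\omega|^2)\,d\tau$ satisfies both
\begin{align}
I(T)&\ge V_i(t,x)-V_i(T,x(T))-\delta,\label{low1}\\
I(T)&\ge(V_i-V_{i'})(t,x)+(V_{i'}-V_i)(T,x(T))+\int_t^T\ell_{i'}\,d\tau-\delta .\label{low2}
\end{align}

If $I$ is unbounded above, the deviation has infinite cost. Otherwise \eqref{low2}, \eqref{proper} and \eqref{band} show that the solution is bounded, hence global, and that $\int_t^\infty\ell_{i'}\,d\tau<\infty$. Since $\ell_{i'}>0$ away from the origin, $x(T_k)\to0$ along some sequence $T_k\to\infty$. Then \eqref{low1} and (ii) give $\sup_TI(T)\ge V_i(t,x)-\delta$.

This proves (iii). Finally, \eqref{close} follows from $J_0\le V_0$, from \eqref{band}, and from (iii) with $d=0$. \hfill$\blacksquare$

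\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}

The notation of \eqref{excess} is used; that inequality needs only \eqref{isaacs}. Let $A_\star x=F(x,u^\star,\nu^\star)+h\omega^\star$. The matrix $A_\star$ is Hurwitz because $\Pi$ is stabilizing. Write $R=R_{11}$.

\emph{Step 1: a quadratic identity.} At a $\delta$-response, $h^T\nabla V_1=-2Ru_1$. So along every trajectory
\begin{equation}\label{rent}
\frac{dV_1}{dt}=\cR_1-L,\qquad L=\ell_1+\gamma^{-2}|Ru_1|^2+2\omega^TRu_1,\qquad |\cR_1|\le\delta e^{-t}.
\end{equation}
Let the symmetric matrix $Y$ solve the Lyapunov equation $L(x,u^\star,\nu^\star,\omega^\star)+2x^TYA_\star x=0$. The map $Q_1\mapsto Y$ is an affine bijection of the symmetric matrices. With $\varpi=\omega-\omega^\star$, expand
\[
\Psi:=L+2x^TY(F+h\omega)=2(Cx)\cdot v+2(C_\omega x)\cdot\varpi+\Psi_2(v,\varpi),
\]
where $\Psi_2$ is a quadratic form. Here $C=B^TY+C_0$ with $C_0$ independent of $Q_1$, and $C_\omega x=Ru_1^\star+g_1^TYx$. Since $\omega^\star=-\gamma^{-2}R_{01}u_1^\star$, the block of $Cx$ which belongs to $u_1$ is
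\begin{equation}\label{block}
C_\omega x+\gamma^{-2}R(R-R_{01})u_1^\star(x).
\end{equation}

\emph{Step 2: the generic condition.} The linear map $x\mapsto u_1^\star(x)$ is onto and $R\ne R_{01}$. So some component of $(R-R_{01})u_1^\star(x)$ has the form $e\cdot x$ with $e\ne0$.

Since $\operatorname{range}B\ne\R^n$, there is an invertible symmetric $Y_0$ with $Y_0^{-1}e\notin\operatorname{range}B$. Then $[Y_0B\ \ e]$ has full column rank, and so does $[C^T\ \ e]$ when $Y$ is a large multiple of $Y_0$. Thus $[C^T\ \ e]$ has full column rank for all $Q_1$ outside a proper algebraic set.

For such $Q_1$ there is a unit vector $x_0$ with $Cx_0=0$ and $e\cdot x_0\ne0$. By \eqref{block}, $b:=C_\omega x_0\ne0$.

\emph{Step 3: convergence of the follower's value.} Suppose that the theorem fails. Then there are feedbacks and $\delta_k$-responses with $\delta_k\to0$ and $Z_k\to0$ uniformly on $K=[0,2]\times\{|x|\le2\}$.

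Start in $K$ and take $\omega=\omega^\star(x)$. Then $\dot x=A_\star x+Bv$, and $\int\|v\|^2d\tau\le Z_k(t,x)$ by \eqref{excess}. So the solution is global, tends to zero, and differs from $e^{A_\star(\tau-t)}x$ by $O(Z_k^{1/2})$ in $L^2$. Integrating \eqref{rent} and using Definition~\ref{def:delta}(ii) shows that
\[
E_k:=V_1^k-x^TYx\to0\qquad\text{uniformly on }K .
\]
Moreover, $dE_k/dt=\cR_1-\Psi$ along every trajectory.

\emph{Step 4: contradiction.} Fix $\theta>0$ such that $\theta|\Psi_2(v,\varpi)|\le\frac12(\|v\|^2+\gamma^2|\varpi|^2)$ for all $v,\varpi$. The lower semicontinuous function
\[
Z_k+\theta E_k+|z-(1,x_0)|^2
\]
attains its minimum over $K$ at points $z_k\to(1,x_0)$.

Start a trajectory at $z_k$ with $\omega=\omega^\star(x)+\varpi$, where $\varpi=\theta b/\gamma^2$ is constant. Combine minimality with \eqref{excess}, divide by the elapsed time, and let that time tend to zero. With $v_k=v(z_k)$ this gives
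\[
\|v_k\|^2-\gamma^2|\varpi|^2+\theta\Psi\le o(1)\,(1+\|v_k\|)\qquad(k\to\infty).
\]
Now $Cx_k\to0$ and $2\theta(C_\omega x_k)\cdot\varpi\to2\gamma^2|\varpi|^2$. By the choice of $\theta$,
\[
\tfrac12\big(\|v_k\|^2+\gamma^2|\varpi|^2\big)\le o(1)\,(1+\|v_k\|).
\]
This is impossible because $\varpi\ne0$. \hfill$\blacksquare$

\end{document}
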